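# Independent Views Replace Labels in Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint sparse representation (JSR) is used for multi-view subspace clustering and classification because several views should succeed where one fails. The Atomic Recovery Property, which characterizes when JSR succeeds for all queries, cannot explain such a gain: it holds only if every view already succeeds alone. We prove that the gain exists, and locate its exact limit, when the views are independent given the class. With enough views, JSR, which sees no labels, has the same sharp recovery threshold as the block-sparse program that is given every label. For regularized JSR on $N$ samples, $O(\log N)$ views suffice, with no assumption of uniform or noiseless data. Below the threshold and at bounded sampling density, the two programs also return nearly the same coefficients. The JSR graph is then almost complete inside each class and empty between classes, so clustering is exact. No method can guarantee this with $o(\log N)$ views. For equality-constrained JSR with $n$ uniform samples on each $r$-dimensional subspace, the optimal bound on the root-mean-square affinity is asymptotically $1-r/n$.

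## 1 Introduction

Many data sets are modeled by a union of low-dimensional subspaces, one for each class. A standard way to classify or cluster them is to write each point as a sparse combination of the others. The representation is called subspace-preserving if it uses only points of the correct class.

### 1.1 Single-view Subspace-Preserving Recovery

For one view, geometric sufficient conditions were given in [Soltanolkotabi and Candès, 2012; You and Vidal, 2015], and necessary and sufficient conditions in [Elhamifar and Vidal, 2013; Kaba *et al.*, 2021]. Correct clustering also needs the selected edges to connect each class. This can fail [Nasihatkon and Hartley, 2011], and proving it for random data was raised as a problem in [Soltanolkotabi *et al.*, 2014]. A merging step that repairs the graph is analyzed in [Wang *et al.*, 2016].

### 1.2 Multi-view Subspace Classification and Clustering

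JSR makes all views select a common set of samples [Shekhar *et al.*, 2013; Wang *et al.*, 2023]. Wang [2024] began its recovery theory, motivated by the observed advantage of multi-view methods, and introduced the Atomic Recovery Property (ARP). Geometric guarantees for a regularized model followed in [Wang *et al.*, 2025]. To our knowledge, it has remained unknown when JSR succeeds although every single view fails, how many views this takes, and whether the resulting graph is connected.

### 1.3 Paper Contributions

1. We show that one number $\gamma$, defined through the class second-moment matrices, determines recovery. With enough independent views, JSR and the supervised block-sparse program both succeed when $\gamma<1$ and both fail when $\gamma>1$ (Theorem 2).
2. We show that the sparsity penalty spreads the coefficients almost evenly over the correct class (Theorem 1). This gives exact clustering with no repair step (Theorem 4), using a number of views of optimal order (Corollary 1 and Proposition 2).
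3. We compute the threshold in closed form for uniformly sampled subspaces (Theorem 3).

### 1.4 Paper Organization

Section 2 states the programs and the data model. Section 3 proves the main results and relates them to earlier work. Sections 4 and 5 treat clustering and classification, and Section 6 discusses limitations.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

A dot marks a tuple indexed by the views, as in $\dot y=(y^v)_{v\in[V]}$. We write $\operatorname{avg}_v$ for $\frac1V\sum_v$, $\|\cdot\|$ for the Euclidean or operator norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The norm $\|\mathbf C\|_{1,2}$ is the sum of the row norms. Constants $c,C>0$ may change from line to line. They depend only on the parameter $\kappa$ below and on the accuracy $\epsilon$ or $\eta$ in the statement at hand.

| Notation | Description |
|---|---|
| $N,\ V,\ K\ge2$ | numbers of samples, views and classes |
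| $A^v=[a_1^v,\dots,a_N^v]$ | dictionary of view $v$, with columns in $\mathbb R^{d_v}$ |
| $\mathcal I_l,\ n_l$ | index set and size of class $l$ |
| $\dot y,\ k,\ n=n_k$ | query, its class, and the size of that class |
| $\Sigma_l^v$ | $n_l^{-1}\sum_{i\in\mathcal I_l}a_i^v(a_i^v)^T$ |
| $r\ge1,\ \rho=n/r$ | effective dimension and sampling density |
| $L\ge\log N$ | confidence parameter |

Table 1: Main notation.

We scale the data so that $\|a_i^v\|=\sqrt r$ and $\|y^v\|=1$, and we put $a_0^v=\sqrt r\,y^v$.

### 2.2 Multi-view Subspace-Preserving Recovery

For $\lambda\ge0$, the JSR program is
$$\min_{\mathbf C\in\mathbb R^{N\times V}}\ \|\mathbf C\|_{1,2}^2+\lambda^{-1}\sum_v\|y^v-A^v\mathbf C(:,v)\|^2. \tag{1}$$
For $\lambda=0$ the last term stands for the constraints $y^v=A^v\mathbf C(:,v)$, which gives the program of [Wang, 2024]. For $\lambda>0$, squaring the norm only reparametrizes the usual regularization path.

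**Definition 1.** [Wang, 2024] *A solution is a multi-view subspace-preserving representation (MSPR) if its nonzero rows all lie in $\mathcal I_k$.*

We compare (1) with the block-sparse program [Yuan and Lin, 2006; Elhamifar and Vidal, 2012] whose blocks are the true classes:
$$\min_{\mathbf C}\ \Big(\sum_l\sqrt{n_l}\,\|\mathbf C(\mathcal I_l,:)\|_F\Big)^2+\lambda^{-1}\sum_v\|y^v-A^v\mathbf C(:,v)\|^2. \tag{2}$$
We call (2) the *oracle*, since it needs the label of every dictionary sample.

Suppose class $l$ lies in a subspace $\mathcal S_l^v$ in view $v$. Let $\|\dot y\|_{\dot{\mathcal A}_k}$ and $\|\dot y\|_{\dot{\mathcal A}_{-k}}$ be the least $\ell_{1,2}$ norms of exact representations using only samples inside, respectively outside, class $k$. The ARP requires $\|\dot y\|_{\dot{\mathcal A}_k}<\|\dot y\|_{\dot{\mathcal A}_{-k}}$ for every $k$ and every nonzero $\dot y\in\prod_v\mathcal S_k^v$.

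**Proposition 1.** *If the multi-view data satisfy the ARP, then so does each view alone.*

*Proof.* Take $\dot y$ to vanish outside view $v$. Zeroing the other columns of a representation preserves feasibility and does not increase its norm. Both norms therefore equal their single-view counterparts. □

A gain from several views must thus be sought for typical queries.

### 2.3 Data Model

Our basic assumption is the conditional independence of views used in co-training [Blum and Mitchell, 1998]. *Block* $(l,v)$ consists of the columns $a_i^v$ with $i\in\mathcal I_l$, together with $a_0^v$ when $l=k$.

**Definition 2.** *The problem is $\kappa$-regular, where $\kappa\ge2$, if the following hold.*

* **(A1)** *The blocks are independent, and the law of each is unchanged by permuting its dictionary columns.*
* **(A2)** *For $0\le i\le N$, we have $\mathbb E\exp(\langle a_i^v,x\rangle^2/\kappa)\le2$ whenever $x$ is a measurable function of $(a_j^v)_{j\ne i}$ with $\|x\|\le1$.*
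* **(A3)** *Almost surely $\|\Sigma_l^v\|\le\min\{\kappa,(1-1/\kappa)r\}$ for all $l,v$. Also $\operatorname{avg}_v\mathbb E\langle y^v,\Sigma_k^vy^v\rangle\ge1/\kappa$.*
* **(A4)** *Either $\lambda\in[1/\kappa,\kappa]$ or $\lambda=0$. In the second case, block $(l,v)$ lies in a fixed subspace $\mathcal S_l^v$ with projector $P_l^v$. Moreover, almost surely $\Sigma_l^v\succeq P_l^v/\kappa$, even after any $\max\{1,n_l/\kappa\}$ or fewer terms are deleted from the sum defining $\Sigma_l^v$.*

Since $\Sigma_k^v$ has trace $r$ and rank at most $n$, (A3) gives $\rho\ge1/\kappa$ and $n\ge2$.

**Remark 1.** (A2) is automatic when $\kappa\ge2r$. In bounded dimension, each view may therefore be an arbitrary well-conditioned point set, and the only randomness needed is the matching of points across views within each class. For $\lambda>0$ the data need not lie in subspaces.

**Lemma 1.** *Suppose the blocks are independent, and each consists of i.i.d. vectors that satisfy (A2) for deterministic $x$. Condition each block on a permutation-invariant event of probability at least $1/2$ concerning its dictionary columns. Then (A1) holds, and (A2) holds with $2\kappa$.*

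*Proof.* (A1) is clear. Before conditioning, (A2) follows from independence. Conditioning the block of $a_i^v$ at most doubles the expectation, and the other blocks remain independent of it. Jensen's inequality for the square root finishes the proof. □

We use two standard tools.

* **Bernstein's inequality** [Vershynin, 2012, Proposition 5.16]. Suppose $Z_1,\dots,Z_V$ are independent, $\mathbb Ee^{|Z_v|/b}\le2$, and $V\ge L$. Then $|\operatorname{avg}_v(Z_v-\mathbb EZ_v)|\le Cb\sqrt{L/V}$ with probability at least $1-e^{-10L}$. We say that such variables have *scale* $b$. The exponent leaves room for union bounds over all samples and pairs of samples.
* **Small-ball inequality** (due to Latała *et al.*; see [Rudelson and Vershynin, 2013, Corollary 2.4]). Suppose $Q$ has $j$ orthonormal rows and $\sigma$ is a vector of independent uniform signs. Then $\mathbb P(\|Q\sigma-b\|<\sqrt j/2)\le2e^{-cj}$ for every fixed $b$.

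## 3 Main Results

In Sections 3.1–3.3 the problem is $\kappa$-regular.

### 3.1 Recovery Index

Let $\mathcal H^v=\mathcal S_k^v$ if $\lambda=0$, and $\mathcal H^v=\mathbb R^{d_v}$ otherwise. Inverses are taken on $\mathcal H^v$. A vector $z$ *extends* $p\in\mathcal H^v$ if its orthogonal projection onto $\mathcal H^v$ is $p$. For tuples this is required in each view. Define
$$u^v=(\Sigma_k^v+\lambda I)^{-1}y^v,\qquad q_i(\dot p)=\operatorname{avg}_v\langle a_i^v,p^v\rangle^2,\qquad \bar q_l(\dot p)=\frac1{n_l}\sum_{i\in\mathcal I_l}q_i(\dot p),$$
and $\mu=\mathbb E\bar q_k(\dot u)$. By (A3) and (A4), $\|u^v\|\le\kappa$ and $1/(4\kappa^3)\le\mu\le\kappa^3$. Note that $\sqrt{q_i}$ and $\sqrt{\bar q_l}$ are seminorms.

**Definition 3.** *(Recovery Index) For $t=(t_l)_{l\ne k}\ge0$, let*
$$G_v(t)=\min\Big\{\sum_{l\ne k}t_l\langle z,\Sigma_l^vz\rangle:\ z\text{ extends }u^v\Big\}.$$
*With $t$ ranging over probability vectors, set*
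$$\gamma=\frac1\mu\sup_t\operatorname{avg}_v\mathbb EG_v(t),\qquad \bar\gamma=\frac1\mu\max_{l\ne k}\mathbb E\bar q_l(\dot u).$$

**Remark 2.** Always $\gamma\le\bar\gamma$, with equality when $\lambda>0$. Both indices average over the views, so two classes may coincide in a constant fraction of the views while $\bar\gamma<1$.

The *restricted* programs are (1) and (2) with only the samples of class $k$. Put
$$\ell(\dot p)=\operatorname{avg}_v\big(2\langle p^v,y^v\rangle-\lambda\|p^v\|^2\big),\qquad f=\ell(\dot u)-\bar q_k(\dot u).$$
Completing the square gives, for $\dot p\in\prod_v\mathcal H^v$,
$$\ell(\dot p)-\bar q_k(\dot p)=f-\operatorname{avg}_v\langle p^v-u^v,(\Sigma_k^v+\lambda I)(p^v-u^v)\rangle. \tag{3}$$
A *dual point* is a maximizer $\dot x\in\prod_v\mathcal H^v$ of $\ell-\max_{i\in\mathcal I_k}q_i$. Its *level* is $\hat q=\max_{i\in\mathcal I_k}q_i(\dot x)$. For nonnegative weights $w=(w_i)_{i\in\mathcal I_k}$, let
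$$M_v(w)=\frac1n\sum_iw_ia_i^v(a_i^v)^T,\qquad F(w)=\sup_{\dot p}\Big[\ell(\dot p)-\frac1n\sum_iw_iq_i(\dot p)\Big].$$

The next lemma combines the certificate method of [Soltanolkotabi and Candès, 2012] with the weighted form of the squared group norm [Micchelli and Pontil, 2005; Bach, 2008].

**Lemma 2.**

*(i) Suppose a dual point has an extension $\dot z$ with $q_j(\dot z)<\hat q$ for all $j\notin\mathcal I_k$. Then every solution of (1) is an MSPR.*

*(ii) If some solution of (1) is an MSPR, then some dual point has an extension $\dot z$ with $q_j(\dot z)\le\hat q$ for all $j$.*

*(iii) Statements (i) and (ii) hold for (2), with $\dot u$ as the only dual point, $\bar q_k(\dot u)$ as its level, and $\bar q_l$, $l\ne k$, in place of $q_j$.*

*(iv) For every solution $\mathbf C$ of the restricted program (1) and every dual point $\dot x$, there is a weight vector $w\ge0$ with $\sum_iw_i=n$, supported on $\{i:q_i(\dot x)=\hat q\}$, such that*
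$$\mathbf C(i,v)=\frac{w_i}n\langle a_i^v,x^v\rangle,\qquad (M_v(w)+\lambda I)x^v=y^v,\qquad F(w)\le f. \tag{4}$$

*Proof.* Given $\dot p$, let $\Xi(i,v)=\langle a_i^v,p^v\rangle$. For a residual $e$, we have $\lambda^{-1}\|e\|^2\ge2\langle p^v,e\rangle-\lambda\|p^v\|^2$, with equality exactly when $e=\lambda p^v$. Also
$$\|\mathbf C\|_{1,2}^2-2\langle\mathbf C,\Xi\rangle\ge-V\max_iq_i(\dot p),$$
with equality exactly when $\mathbf C=\operatorname{diag}(\omega)\Xi$ for a probability vector $\omega$ supported on the maximizing indices.

The Fenchel dual of (1) thus maximizes $V(\ell-\max_iq_i)$. The primal is feasible and has at most affine constraints, so both optima are attained and equal. Every optimal pair satisfies the two equality conditions. The same holds for the restricted program, whose dual objective depends only on the projections onto $\mathcal H^v$. This gives (iv), since $F(w)=\ell(\dot x)-\hat q\le f$ by (3).

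In (i), the dual value of $\dot z$ equals the restricted optimum, which is at least the full optimum. So $\dot z$ is dual optimal, and the second equality condition forces the rows outside $\mathcal I_k$ to vanish.

In (ii), the two optima agree. Let $\dot z$ be optimal for the full dual and let $\dot x$ be its projection. The restricted dual value of $\dot x$ is at least the full dual value of $\dot z$, so they are equal. Hence $\dot x$ is a dual point and $\max_jq_j(\dot z)=\hat q$.

For (iii), the squared dual of the block norm at $\Xi$ is $V\max_l\bar q_l(\dot p)$. The same argument applies, and (3) identifies the dual point. □

The restricted oracle has the unique solution $\mathbf C^\circ(i,v)=\langle a_i^v,u^v\rangle/n$ for $i\in\mathcal I_k$. We extend it by zero rows. It is the ridge, or minimum-norm, regression of the query on its true class.

**Lemma 3.** *Let $\delta=C_0\sqrt{L/V}$ for a suitable $C_0(\kappa)\ge1$, and suppose $\delta\le1$. With probability at least $1-e^{-9L}$,*
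$$|q_i(\dot u)-\mu|\le\delta\quad\text{for all }i\in\mathcal I_k. \tag{5}$$
*On this event, every dual point $\dot x=\dot u+\dot\Delta$ satisfies*
$$\bar q_k(\dot\Delta)\le2\delta,\qquad \operatorname{avg}_v\|\Delta^v\|^2\le2\kappa\delta,\qquad |\hat q-\mu|\le C\sqrt\delta. \tag{6}$$

*Proof.* Define $u'$ like $u^v$, but with the $i$-th term deleted from $\Sigma_k^v$. Then $\|u'\|\le\kappa$ by (A4), and $|\langle a_i^v,u^v\rangle|\le|\langle a_i^v,u'\rangle|$ by the Sherman–Morrison formula. By (A2), $\langle a_i^v,u^v\rangle^2$ has scale $\kappa^3$. By (A1), $\mathbb Eq_i(\dot u)=\mu$. Bernstein's inequality gives (5).

By (5), the optimality of $\dot x$, and (3),
$$f-2\delta\le\ell(\dot x)-\hat q=f-\operatorname{avg}_v\langle\Delta^v,(\Sigma_k^v+\lambda I)\Delta^v\rangle-\big(\hat q-\bar q_k(\dot x)\big).$$
Both subtracted terms are nonnegative, so each is at most $2\delta$. Now (6) follows from (A4) and the triangle inequality for $\sqrt{\bar q_k}$. □

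### 3.2 Equidistribution of the Weights

A basic solution of single-view basis pursuit uses no more samples than the dimension of the subspace. With many views, JSR uses almost the whole class.

**Theorem 1.** *Let $0<\eta\le1/4$ and $V\ge C(\kappa,\eta)\rho^4L$. With probability at least $1-e^{-2L}$, every weight vector in Lemma 2(iv) satisfies $w_i\ge1-2\eta$ for all but at most $\eta n/\kappa$ indices $i\in\mathcal I_k$.*

*Proof.* Fix a small constant $\theta\le\eta/\kappa^2$, and put $s=\lfloor\theta r\rfloor$ and $m=s+1$. Then $s\le\eta n/\kappa$ and $\theta r<m\le2r$. We prove two claims, simultaneously for all $w\ge0$ with $\sum_iw_i=n$ and $F(w)\le f$.

1) **Step 1:** At least $m$ weights exceed $1-\eta$.
2) **Step 2:** There are no $m$ disjoint pairs $(i,i')$ with $w_i-w_{i'}\ge\eta$.

Together they show that at most $s$ weights are below $1-2\eta$.

**Proof of Step 1.** For $\mathcal T\subset\mathcal I_k$ of size $s$, let $\pi^v$ be the projection of $u^v$ onto $\operatorname{span}\{a_i^v:i\in\mathcal T\}$. We claim that, with probability at least $1-e^{-V}$,
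$$\operatorname{avg}_v\|\pi^v\|^2\le20\kappa^3\theta\quad\text{for every such }\mathcal T. \tag{7}$$
This is trivial if $s=0$. Otherwise take a $1/2$-net of the unit sphere of the span, with at most $5^s$ points, chosen as a function of the dictionary. Then
$$\|\pi^v\|\le2\max_{g\text{ in the net}}\langle(\Sigma_k^v+\lambda I)^{-1}g,y^v\rangle.$$
By (A2) with $i=0$, $\mathbb E\exp(r\|\pi^v\|^2/4\kappa^3)\le10^s$. The views are independent, so $\sum_vr\|\pi^v\|^2/4\kappa^3\le5sV$ except with probability $e^{-2sV}$. There are at most $n^s\le e^{sV}$ sets $\mathcal T$, which proves (7).

Suppose that $w_i\le1-\eta$ outside some such $\mathcal T$. Let $\dot p=\dot u-\dot\pi$, so that $q_i(\dot p)=0$ on $\mathcal T$. By (3), (5) and (7),
$$F(w)\ge\ell(\dot p)-(1-\eta)\bar q_k(\dot p)\ge f-40\kappa^4\theta+\eta\big(\sqrt{\mu-\delta}-\sqrt{20\kappa^4\theta}\big)^2.$$
If $\delta\le\mu/2$ and $\theta$ is small enough, this exceeds $f$, a contradiction.

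**Proof of Step 2.** We show that unequal weights have a cost, with a probability high enough to cover all rounded weight vectors.

*Rounding.* Let $0<h\le\eta/2$ be chosen later. No constant below depends on $h$. Let $\mathcal W$ be the set of vectors whose entries are positive multiples of $h$, whose sum is at most $(1+h)n$, and which have $m$ disjoint pairs with differences at least $\eta/2$. Fix such pairs for each member. Counting positive integer vectors gives $|\mathcal W|\le(2e/h)^n$.

If $w$ violates Step 2, then $w_i'=h(\lfloor w_i/h\rfloor+1)$ defines a member of $\mathcal W$ with $F(w')\le F(w)\le f$. Put
$$\xi_i^v=\langle a_i^v,u^v\rangle,\qquad \phi_i^v=\xi_i^va_i^v,\qquad e^v=\frac1n\sum_i(1-w'_i)\phi_i^v.$$
Thus $e^v=y^v-(M_v(w')+\lambda I)u^v$. Expanding the definition of $F$ around $\dot u$ gives
$$F(w')=f-\frac1n\sum_i(w_i'-1)q_i(\dot u)+B(w'),$$
where $B(w')=\operatorname{avg}_v\langle e^v,(M_v(w')+\lambda I)^{-1}e^v\rangle$. By (5), a violation of Step 2 therefore yields $w'\in\mathcal W$ with
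$$B(w')\le C(h+\delta). \tag{8}$$

*An event that does not involve the weights.* Fix $i\ne i'$ in $\mathcal I_k$ and let $D_v=\|\phi_i^v-\phi_{i'}^v\|^2/r$. Averaging over all pairs, and using (A1) and (A3),
$$\mathbb ED_v=\frac{2n}{n-1}\,\mathbb E\Big[\langle u^v,\Sigma_k^vu^v\rangle-\frac{\|\Sigma_k^vu^v\|^2}r\Big]\ge\frac2\kappa\,\mathbb E\langle u^v,\Sigma_k^vu^v\rangle.$$
Hence $\operatorname{avg}_v\mathbb ED_v\ge2\mu/\kappa$.

Let $Y_v=\max\{(\xi_i^v)^2,(\xi_{i'}^v)^2\}$, so that $D_v\le4Y_v$. Call view $v$ *good* for the pair if $D_v\ge c_1$ and $Y_v\le C_1$. Then
$$\mathbb ED_v\le c_1+4C_1\mathbb P(v\text{ is good})+4\mathbb E[Y_v;\,Y_v>C_1].$$
The variable $Y_v$ has scale $2\kappa^3$. For small $c_1$ and large $C_1$ it follows that $\operatorname{avg}_v\mathbb P(v\text{ is good})\ge c$.

In addition, $\langle a_i^v,a_{i'}^v\rangle^2/r$ has scale $\kappa$ by (A2). By the inequalities of Hoeffding and Bernstein, the following holds except with probability $N^2(e^{-cV}+e^{-10L})$:
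$$\text{every pair has at least }cV\text{ good views, and }\operatorname{avg}_v\langle a_i^v,a_{i'}^v\rangle^2\le Cr. \tag{9}$$

*Singular values.* Fix $w'\in\mathcal W$ and its $m$ pairs. Let $T$ have one column for each pair and each view, namely $\phi_i^v-\phi_{i'}^v$ placed in the $v$-th summand of $\bigoplus_v\mathcal H^v$. Let $H$ be the Gram matrix of the good columns. Under (9), there are at least $cmV$ of them, each of squared norm at least $c_1r$, and
$$\|H\|_F^2\le C\sum_v\sum_{i_1,i_2}\langle a_{i_1}^v,a_{i_2}^v\rangle^2\le CV(mr^2+m^2r)\le CVmr^2.$$
Here $i_1,i_2$ range over the $2m$ paired indices.

Let $J$ be the number of eigenvalues of $H$ that are at least $c_1r/2$. These carry at least half of the trace, so $cmVr\le\sqrt J\,\|H\|_F$ and $J\ge cmV$. Thus (9) implies $s_{2j}(T)\ge c\sqrt r$, where $j=\lfloor c_2mV\rfloor$ for a small constant $c_2$.

Form $\tilde w$ by raising both weights of each pair to their maximum, and let $\tilde M=\bigoplus_vM_v(\tilde w)$. Its trace is at most $4rV$. Hence $s_j(\tilde M+\lambda I)\le4rV/j+\lambda\le C$. Let $X$ be diagonal with entries $(w_i'-w_{i'}')/2n\ge\eta/4n$, and set
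$$R=(\tilde M+\lambda I)^{-1/2}\,TX.$$
Since $s_{2j-1}(TX)\le s_j\big((\tilde M+\lambda I)^{1/2}\big)s_j(R)$, the event (9) implies
$$s_j(R)\ge c_3\sqrt r/n. \tag{10}$$

*Random swaps.* For each pair and each view, draw an independent uniform sign. If it is negative, exchange the two samples in that view only. By (A1), the new data have the same law as the old.

The swaps fix $\dot u$, $\tilde M$ and each sum $\phi_i^v+\phi_{i'}^v$. They only change the signs of columns of $R$, so they preserve the event (10). Moreover, $M_v(w')\preceq M_v(\tilde w)$ for every choice $\sigma$ of signs. After the swaps we therefore have
$$V\,B(w')\ge\|b-R\sigma\|^2\ge s_j(R)^2\,\|b'-Q\sigma\|^2.$$
Here $R$ is computed from the old data, the rows of $Q$ are its first $j$ right singular vectors, and $b,b'$ do not depend on $\sigma$. On (10), we have $s_j(R)^2j/4V\ge c\,rm/n^2\ge c_4/\rho^2$. The small-ball inequality, applied conditionally on the old data, gives
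$$\mathbb P\big((10)\text{ holds and }B(w')<c_4/\rho^2\big)\le2e^{-crV}.$$

*Conclusion.* Take $h$ to be a small constant multiple of $\rho^{-2}$. The assumption on $V$ makes the right side of (8) smaller than $c_4/\rho^2$. It also gives $\log|\mathcal W|\le r\rho\log(2e/h)\le crV/2$. A union bound over $\mathcal W$ now excludes (8). The failure probabilities sum to at most $e^{-2L}$ when $C(\kappa,\eta)$ is large. □

### 3.3 Equivalence with the Supervised Program

Set $\Lambda=1$ if $\lambda>0$, and $\Lambda=\min\{r,\rho^2,L\}$ if $\lambda=0$.

**Theorem 2.** *Let $0<\epsilon<1$. There is $C=C(\kappa,\epsilon)$ such that each conclusion below holds with probability at least $1-e^{-L}$.*

*(a) If $\bar\gamma\le1-\epsilon$ and $V\ge C\Lambda^2L$, then every solution of (1) is an MSPR, and $\mathbf C^\circ$ is the unique solution of (2).*

*(b) The same holds if $\gamma\le1-\epsilon$ and $V\ge C(\Lambda+K)^2L$.*

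*(c) If $\gamma\ge1+\epsilon$ and $V\ge CL$, then no solution of (1) or (2) is an MSPR.*

*(d) Assume the hypotheses of (a) or (b), and also $V\ge C\rho^4L$. Then every solution $\mathbf C$ of (1) is an MSPR with*
$$\|\mathbf C-\mathbf C^\circ\|_{1,2}\le\epsilon\|\mathbf C^\circ\|_{1,2},$$
*and at least $(1-\epsilon)n$ of its rows have norm at least $(1-\epsilon)\|\mathbf C\|_{1,2}/n>0$.*

*Proof.* Let $\dot x=\dot u+\dot\Delta$ be the dual point of least norm. It depends only on the blocks of class $k$. Parts (a) and (b) follow from two estimates.

1) **Step 1:** Some extension $\dot z$ of $\dot u$ has $q_j(\dot z)\le(1-\epsilon/4)\mu$ for all $j\notin\mathcal I_k$.
2) **Step 2:** $q_j(\dot\Delta)\le C\Lambda\delta$ for all $j\notin\mathcal I_k$.

Indeed, $\dot z+\dot\Delta$ extends $\dot x$, and the assumption on $V$ makes $\Lambda\delta$ and $\delta$ as small as needed. By (6), $q_j(\dot z+\dot\Delta)<\hat q$. By (5), $\bar q_l(\dot z)<\bar q_k(\dot u)$ for $l\ne k$. Lemma 2 then applies to both programs.

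**Proof of Step 1.** In case (a), take $\dot z=\dot u$. The variables $\langle a_j^v,u^v\rangle^2$ have scale $\kappa^3$, and $\mathbb Eq_j(\dot u)\le\bar\gamma\mu$. Bernstein's inequality gives the claim.

In case (b), we may assume $\lambda=0$. For $t$ with positive entries, let $z^v(t)$ be the minimizer of least norm in $G_v(t)$. The kernel of $\sum_lt_l\Sigma_l^v$ does not depend on such $t$, so $z^v(t)$ is continuous. Hence $G_v$ is differentiable, with
$$0\le\partial_lG_v(t)=\langle z^v(t),\Sigma_l^vz^v(t)\rangle\le G_v(t)/t_l,\qquad G_v(t)\le\kappa^3\sum_lt_l.$$
These bounds allow us to differentiate $g(t)=\operatorname{avg}_v\mathbb EG_v(t)$ under the expectation.

Let $t^*$ maximize $g$ over probability vectors with all entries at least $\epsilon/2K$, and put $\dot z=\dot z(t^*)$. Every $t$ in this set satisfies
$$\langle\nabla g(t^*),t\rangle\le\langle\nabla g(t^*),t^*\rangle=g(t^*)\le(1-\epsilon)\mu.$$
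Choose $t$ with $t_l\ge1-\epsilon/2$. Together with (A1), this gives
$$\mathbb Eq_j(\dot z)=\partial_lg(t^*)\le(1-\epsilon/2)\mu\qquad(j\in\mathcal I_l).$$

For the tails, let $z'$ be the least-norm minimizer of the objective of $G_v(t^*)$ with the term of sample $j$ deleted. Adding the two optimality inequalities gives $|\langle a_j^v,z^v\rangle|\le|\langle a_j^v,z'\rangle|$. Comparing $z'$ with $u^v$ and using (A4) gives $t_l^*\|P_l^vz'\|^2/\kappa\le\kappa^3$. By (A2), $\langle a_j^v,z^v\rangle^2$ has scale $CK$. Since $t^*$ is deterministic, these variables are independent across views. Their average deviates from its mean by at most $CK\delta\le\epsilon\mu/4$.

**Proof of Step 2.** Condition on the blocks of class $k$, and assume (6). The vectors $a_j^v$ remain independent and keep their laws. Write $D=\operatorname{avg}_v\|\Delta^v\|^2\le2\kappa\delta$.

If $\Lambda=r$, use $q_j(\dot\Delta)\le rD$. If $\Lambda=L$, convexity shows that $q_j(\dot\Delta)$ has scale $\kappa D$, so it is at most $CLD$ except with probability $e^{-10L}$.

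In the remaining cases, we claim that $\|x^v\|\le2\kappa$ for all $v$. For $\lambda>0$, this follows from (4). For $\lambda=0$ and $\Lambda=\rho^2$, Theorem 1 with $\eta=1/4$ and (A4) give $M_v(w)\succeq P_k^v/2\kappa$, and (4) applies again. The event used here concerns only class $k$. Each $\langle a_j^v,\Delta^v\rangle^2$ now has scale $C$ and mean at most $\kappa\|\Delta^v\|^2$. Bernstein's inequality gives $q_j(\dot\Delta)\le\kappa D+C\delta$. This suffices because $\Lambda\ge\kappa^{-2}$.

**Proof of (c).** Fix a probability vector $t$ with $\operatorname{avg}_v\mathbb EG_v(t)\ge(1+\epsilon/2)\mu$. The $G_v(t)$ are independent and lie in $[0,\kappa^3]$. With high probability, therefore,
$$\operatorname{avg}_vG_v(t)\ge(1+\epsilon/2)\mu-C\delta.$$
Suppose (1) has an MSPR solution. Take the dual point $\dot u+\dot\Delta$ and its extension $\dot z$ from Lemma 2(ii). Then $\dot z-\dot\Delta$ extends $\dot u$, so (6) and (A3) give
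$$\operatorname{avg}_vG_v(t)\le\max_{l\ne k}\bar q_l(\dot z-\dot\Delta)\le\big(\sqrt{\hat q}+\sqrt{2\kappa^2\delta}\big)^2\le\mu+C\sqrt\delta.$$
This is a contradiction for small $\delta$. For (2), Lemma 2(iii) gives the upper bound $\mu+\delta$ directly.

**Proof of (d).** Every solution now solves the restricted program. By Theorem 1, its weights satisfy
$$\sum_i|w_i-1|=2\sum_i(1-w_i)_+\le6\eta n.$$
By (4), (5) and (6),
$$\|\mathbf C-\mathbf C^\circ\|_{1,2}\le\sqrt V\big(6\eta\sqrt{\hat q}+\sqrt{2\delta}\big),\qquad \|\mathbf C^\circ\|_{1,2}\ge\sqrt{V(\mu-\delta)}.$$
Also $\|\mathbf C(i,:)\|=w_i\sqrt{V\hat q}/n=w_i\|\mathbf C\|_{1,2}/n$. Taking $\eta$ to be a small multiple of $\epsilon$ completes the proof. □

**Remark 3.** For $\lambda>0$, parts (a) and (c) give a sharp threshold at $\gamma=1$ with $O(\log N)$ views, whatever the values of $K$, $n$, $r$ and $d_v$. For $\lambda=0$, part (a) needs $O(\log N)$ views if $r$ or $\rho$ is bounded, and at most $O(\log^3N)$ views in general.

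### 3.4 Geometric Characterization of the Threshold

In the *semi-random model*, the $\mathcal S_l^v$ are arbitrary fixed subspaces of dimension $r$. All the vectors $a_i^v$, $0\le i\le N$, are independent and uniform on the corresponding spheres. Let $r\to\infty$, with $\log(NV)=o(r)$ and $n_l/r\to\rho\in(0,\infty)$ uniformly in $l$. Fix $\lambda\ge0$, and assume $\rho>1$ if $\lambda=0$.

**Definition 4.** *(Multi-view Affinity) The affinity $\alpha\ge0$ and the critical affinity $\alpha_*\in(0,1)$ are defined by*
$$\alpha^2=\max_{l\ne k}\operatorname{avg}_v\frac{\operatorname{tr}(P_k^vP_l^v)}r,\qquad \alpha_*+\frac{\alpha_*}{\rho(\lambda+\alpha_*)}=1.$$

Thus $\alpha^2$ averages the squared cosines of the principal angles over all views. We have $\alpha_*=1-1/\rho$ for $\lambda=0$, and $\alpha_*\to1$ as $\lambda\to\infty$.

**Theorem 3.** *After conditioning on an event of probability $1-e^{-\Omega(r)}$, the semi-random model is $\kappa(\rho,\lambda)$-regular, and*
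$$\bar\gamma=\alpha^2/\alpha_*^2+o(1).$$
*For $V\ge C(\rho,\lambda,\epsilon)\log N$, the following therefore hold with probability tending to one. If $\alpha\le\alpha_*-\epsilon$, every solution of (1) is an MSPR. If $\lambda>0$ and $\alpha\ge\alpha_*+\epsilon$, none is.*

*If $\lambda=0$ and $K=2$, put $\beta_v=\dim(\mathcal S_1^v\cap\mathcal S_2^v)/r$. Then*
$$\gamma=\frac{\operatorname{avg}_v\beta_v\big(1-(1-\beta_v)/\rho\big)}{(1-1/\rho)^2}+o(1). \tag{11}$$

*Proof.* Write each column as $\sqrt r\,g/\|g\|$, with $g$ standard Gaussian in its subspace. Its even marginal moments are at most the Gaussian ones, so (A2) holds with $\kappa=3$. All the ratios $\|g\|^2/r$ are within any fixed distance of $1$ with probability $1-e^{-\Omega(r)}$.

An $r\times n'$ Gaussian matrix has norm at most $\sqrt{n'}+\sqrt r+\tau$ and, if $n'\ge r$, least singular value at least $\sqrt{n'}-\sqrt r-\tau$, with probability at least $1-2e^{-\tau^2/2}$ [Vershynin, 2012, Corollary 5.35]. Take $\tau$ to be a small multiple of $\sqrt r$. For large $\kappa$, this bound survives a union over all blocks and all deletions in (A4). Lemma 1 then gives regularity. The last condition of (A3) holds because $\mathbb E\langle y^v,\Sigma_k^vy^v\rangle=1$.

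The conditioning events can be taken to be rotation invariant. Hence, for $l\ne k$,
$$\mathbb E\langle u^v,\Sigma_l^vu^v\rangle=\mathbb E\|u^v\|^2\,\operatorname{tr}(P_k^vP_l^v)/r.$$
Let $m_j=\int(\tau+\lambda)^{-j}\,d\nu(\tau)$, where $\nu$ is the Marchenko–Pastur law of ratio $1/\rho$. By [Marchenko and Pastur, 1967], the spectral distribution of $\Sigma_k^v$ on $\mathcal S_k^v$ converges to $\nu$, and
$$\frac1{m_1}=\lambda+\frac1{1+m_1/\rho}. \tag{12}$$
The integrands are bounded after conditioning, so $\mathbb E\|u^v\|^2\to m_2$ and $\mu\to m_1-\lambda m_2$.

Equation (12) shows that $\alpha_*=(1+m_1/\rho)^{-1}$. Differentiating it in $\lambda$ gives $m_2/m_1^2=1+m_2\alpha_*^2/\rho$. Therefore
$$\frac{m_1-\lambda m_2}{m_2}=\frac1{m_1}-\lambda-\frac{m_1\alpha_*^2}\rho=\alpha_*-\frac{m_1\alpha_*^2}\rho=\alpha_*^2.$$
This proves the formula for $\bar\gamma$. The recovery statements follow from Theorem 2(a) and (c).

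For (11), let $l$ be the other class and $\mathcal J=\mathcal S_k^v\cap\mathcal S_l^v$. The image of $(\mathcal S_k^v)^\perp$ under $P_l^v$ is $\mathcal S_l^v\cap\mathcal J^\perp$. Hence $G_v$ is the minimum of $\langle z,\Sigma_l^vz\rangle$ over $z\in P_{\mathcal J}u^v+(\mathcal S_l^v\cap\mathcal J^\perp)$.

For Gaussian columns, this minimum is a regression residual with $(1-\beta_v)r$ regressors. Given $u^v$, it has the law of $\|P_{\mathcal J}u^v\|^2\chi^2_{n_l-(1-\beta_v)r}/n_l$. Normalizing the columns changes it by a factor $1+o(1)$ in probability. Finally, $G_v$ is bounded and $\mathbb E\|P_{\mathcal J}u^v\|^2=\beta_v\mathbb E\|u^v\|^2$. This gives (11). □

**Remark 4.** If two classes are equal in some views and orthogonal in the rest, (11) gives $\gamma=\alpha^2/(1-1/\rho)^2+o(1)$. So the bound $1-1/\rho$ cannot be improved for the equality-constrained program. For two classes, its exact threshold depends only on the dimensions of the intersections, however small the nonzero angles are.

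### 3.5 Comparison with Prior Works

**Comparison to [Wang, 2024] and [Wang *et al.*, 2025].** The first paper characterizes recovery for all queries, which Proposition 1 shows to be at least as demanding as recovery in every view. The second gives geometric conditions for the success of a regularized model, both for one query and for all queries. We add a distributional assumption. In return we obtain a two-sided threshold, a bound on the number of views, and a description of the solution.

**Comparison to [Soltanolkotabi and Candès, 2012].** Their single-view semi-random guarantee requires a normalized affinity of order at most $\sqrt{\log\rho}/\log N$. Theorem 3 gives an optimal constant bound, imposed only on an average over the views.

**Comparison to [Eldar and Rauhut, 2010].** This is the closest precedent for the gain. Building on [Gribonval *et al.*, 2008], they show that extra channels do not help in the worst case, while for random coefficients the failure probability decays exponentially in the number of channels. Related gains in regression appear in [Lounici *et al.*, 2009]. Our use of concentration over views follows this idea. Their theorem recovers a planted support with linearly independent columns, where a certificate is explicit. Here the class may be overcomplete, and neither the support nor the certificate is prescribed.

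**Comparison to [Elhamifar and Vidal, 2012] and [Thaker *et al.*, 2022].** These works analyze block-sparse recovery with known blocks. Theorem 2 shows that, with independent views, knowing the blocks does not move the threshold.

## 4 Application to Multi-view Subspace Clustering

Given $N$ unlabeled samples, choose a set of *anchors* independently of their values. Represent each sample $i$ by (1), using the anchors other than $i$ as the dictionary, and call the solution $\mathbf C_i$. Set
$$W_{ij}=\|\mathbf C_i(j,:)\|+\|\mathbf C_j(i,:)\|,$$
where missing rows count as zero. When all samples are anchors, this is Multi-view Sparse Subspace Clustering (MSSC) [Wang *et al.*, 2023]. Using fewer anchors keeps $\rho$ bounded when the classes are large.

**Theorem 4.** *Suppose each of the $N$ problems satisfies the hypotheses of Theorem 2(d), with $\epsilon\le1/5$ and $L=2\log N$. With probability at least $1-1/N$, the connected components of $W$ are exactly the classes, and each has diameter at most two.*

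*Proof.* By a union bound, Theorem 2(d) holds for all samples. So no edge joins two classes. Consider a class with $n'$ anchors. Regularity gives $n'\ge3$. Each sample of the class is adjacent to at least $\frac45(n'-1)>n'/2$ of these anchors. Any two of its samples therefore have a common neighbor. □

The next result requires neither uniform sampling nor exact subspaces.

**Corollary 1.** *Suppose the blocks are independent. Suppose each consists of i.i.d. vectors of norm $\sqrt r$, with second-moment matrix $\Gamma_l^v$, that satisfy (A2) for deterministic $x$. Assume that every class has between $r/\kappa$ and $\kappa r$ anchors, and that*
$$\operatorname{avg}_v\operatorname{tr}\big(\Gamma_k^v(\Gamma_k^v-\Gamma_l^v)\big)\ge\epsilon r\qquad\text{for all }k\ne l. \tag{13}$$
*There are $\lambda$ and $C$, depending only on $\kappa$ and $\epsilon$, with the following property. If $V\ge C\log N$ and $r\ge C\log(NV)$, then the components of $W$ are exactly the classes with probability at least $1-2/N$.*

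*Proof.* We first bound the norm of a dictionary block $A$ with $n'$ columns, by decoupling as in [Vershynin, 2012]. Fix $g$ in a $1/2$-net of the unit sphere of $\mathbb R^{n'}$, and fix $\mathcal T\subset[n']$. Let $z$ be the direction of $\sum_{j\notin\mathcal T}g_ja_j$. By independence,
$$\mathbb P\Big(\sum_{i\in\mathcal T}\langle a_i,z\rangle^2>4\kappa n'\Big)\le2^{n'}e^{-4n'}.$$
There are at most $10^{n'}$ choices of $(g,\mathcal T)$, so none of these events occurs with probability at least $1-e^{-n'}$. Averaging over $\mathcal T$ then gives
$$\|Ag\|^2=r+4\,\mathbb E_{\mathcal T}\Big\langle\sum_{i\in\mathcal T}g_ia_i,\sum_{j\notin\mathcal T}g_ja_j\Big\rangle\le r+8\sqrt{\kappa n'}\,\|A\|.$$
Since $\|A\|\le2\max_g\|Ag\|$, we obtain $\|\Sigma_l^v\|\le\kappa_1$ for a constant $\kappa_1(\kappa)$.

In each of the $N$ problems separately, condition on this bound for all blocks. Since $\lambda u^v=y^v-\Sigma_k^vu^v$, we have $\|\lambda u^v-y^v\|\le\kappa_1/\lambda$. Thus, for every $l$,
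$$\Big|\lambda^2\,\mathbb E\langle u^v,\Sigma_l^vu^v\rangle-\frac{\operatorname{tr}(\Gamma_k^v\Gamma_l^v)}r\Big|\le\frac{2\kappa_1^2}\lambda+2re^{-n_l}.$$
The last term accounts for the conditioning. For large $\lambda$ and $C$, (13) and $\lambda^2\mu\le\kappa_1$ give $\bar\gamma\le1-\epsilon/2\kappa_1$.

Condition (13) also gives the lower bound in (A3), and $\kappa_1\le r/2$. By Lemma 1, the conditioned problem is regular with a larger constant. Its density $\rho$ is bounded, so the proof of Theorem 4 applies. The conditioning events fail with total probability at most $NKVe^{1-r/\kappa}\le1/N$. □

**Remark 5.** Consider noisy samples $\sqrt r(\cos\varphi\,g+\sin\varphi\,g')$, where $g$ and $g'$ are independent uniform unit vectors in an $r$-dimensional subspace $\mathcal S_l^v\subset\mathbb R^d$ and in its complement. The left side of (13) is at least
$$r(1-\alpha^2)\Big(\cos^2\varphi-\frac{r\sin^2\varphi}{d-r}\Big)^2.$$
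When $d/r$ is large enough, clustering is therefore exact at every fixed noise angle $\varphi<\pi/2$ and every fixed affinity $\alpha<1$. This holds even with fewer samples per class than dimensions. Under (13), one could also threshold summed squared correlations, in the spirit of [Heckel and Bölcskei, 2015]. The corollary shows that the sparse program itself produces the correct graph.

**Proposition 2.** *There is a family of noiseless two-class models that satisfies the distributional hypotheses of Corollary 1 and has the following properties as $N\to\infty$.*

*(i) The ARP fails in every view.*

*(ii) With $V=\lceil C\log N\rceil$, MSSC with $\lambda=0$ clusters exactly with probability tending to one.*

*(iii) With $V\le\frac12\log_2(N/2)$ and the samples in random order, every method clusters exactly with probability tending to zero.*

*Proof.* Let $E_0,E_1,E_2$ be orthogonal subspaces of dimension $r/2$, and give each class $4r$ samples. In each view independently, a sample of class $l$ is uniform on the sphere of $E_0$ or of $E_l$, each with probability $1/2$. Then (A2) holds with $\kappa=6$, the matrix $\Gamma_l^v$ is the projector onto $E_0\oplus E_l$, and (13) holds with $\epsilon=1/2$.

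A nonzero vector of $E_0$ belongs to both class subspaces. The two strict inequalities that the ARP requires of it contradict each other. This proves (i).

Each $\Sigma_l^v$ splits into two blocks, both with limiting density $4$. Applying the proof of Theorem 3 to these blocks gives regularity and $\bar\gamma\to\frac12(3/4)^{-2}=8/9$. Theorem 4 then gives (ii).

In (iii), each class has in expectation at least $\sqrt{N/2}$ samples that lie in $E_0$ in every view. These binomial counts tend to infinity in probability. Such samples have the same law in both classes, so their labels are exchangeable given the data. No method can split them correctly with probability bounded away from zero. □

**Remark 6.** The order $\log N$ in Corollary 1 is thus optimal among all methods. The example also shows that the ARP is not necessary for MSSC to succeed. Theorem 4 of [Wang, 2024] is stated as an equivalence, but only its sufficiency direction holds.

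## 5 Application to Multi-view Subspace Classification

The classifier of [Shekhar *et al.*, 2013] solves (1) over the training data. It then chooses the class $l$ with the least residual $\sum_v\|y^v-A^v(:,\mathcal I_l)\,\mathbf C(\mathcal I_l,v)\|$.

**Theorem 5.** *Under the hypotheses of Theorem 2(a) or (b), the query is classified correctly with probability at least $1-e^{-L}$.*

*Proof.* On the event used in the proof of Theorem 2, the solution is an MSPR and $\hat q>0$. Each wrong class has residual $V$. By (4), class $k$ has residual $\sum_v\|\lambda x^v\|$, which vanishes if $\lambda=0$.

If $\lambda>0$, then $\lambda x^v=\lambda(M_v(w)+\lambda I)^{-1}y^v$ has norm at most $1$, with equality only if $M_v(w)x^v=0$. Equality in every view would give $\hat q=\operatorname{avg}_v\langle x^v,M_v(w)x^v\rangle=0$. So class $k$ has residual less than $V$. □

## 6 Conclusions

With enough conditionally independent views, unsupervised JSR has the recovery threshold of the program that knows the labels. Below that threshold it approximates the supervised solution, and its graph connects each class. This gives a provable advantage of many views over one, with sharp thresholds and a number of views of optimal order.

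The results have three main limitations. They assume independence of the views within a class. Their constants are not optimized, so they give no quantitative prediction for two or three views. Finally, we do not know whether the factors $\Lambda^2$, $K^2$ and $\rho^4$ in Theorem 2 can be reduced. The last of these is the reason for using anchors when the classes are very large.

## References

[Bach, 2008] F. Bach. Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.*, 9, 2008.

[Blum and Mitchell, 1998] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[Eldar and Rauhut, 2010] Y. C. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*, 56(1), 2010.

[Elhamifar and Vidal, 2012] E. Elhamifar and R. Vidal. Block-sparse recovery via convex optimization. *IEEE Trans. Signal Process.*, 60(8), 2012.

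[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11), 2013.

[Gribonval *et al.*, 2008] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst. Atoms of all channels, unite! *J. Fourier Anal. Appl.*, 14, 2008.

[Heckel and Bölcskei, 2015] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 61(11), 2015.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, 2021.

[Lounici *et al.*, 2009] K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. In *COLT*, 2009.

[Marchenko and Pastur, 1967] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, 1(4), 1967.

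[Micchelli and Pontil, 2005] C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. *J. Mach. Learn. Res.*, 6, 2005.

[Nasihatkon and Hartley, 2011] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. In *CVPR*, 2011.

[Rudelson and Vershynin, 2013] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[Shekhar *et al.*, 2013] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(1), 2013.

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4), 2012.

[Soltanolkotabi *et al.*, 2014] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Ann. Statist.*, 42(2), 2014.

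[Thaker *et al.*, 2022] D. Thaker, P. Giampouras, and R. Vidal. Reverse engineering $\ell_p$ attacks: a block-sparse optimization approach with recovery guarantees. In *ICML*, 2022.

[Vershynin, 2012] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

[Wang, 2024] Yulong Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[Wang *et al.*, 2016] Yining Wang, Yu-Xiang Wang, and A. Singh. Graph connectivity in noisy sparse subspace clustering. In *AISTATS*, 2016.

[Wang *et al.*, 2023] Yulong Wang, K. I. Kou, H. Chen, Y. Y. Tang, and L. Li. Simultaneous robust matching pursuit for multi-view learning. *Pattern Recognition*, 134, 2023.

[Wang *et al.*, 2025] Libin Wang, Yulong Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

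[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. In *ICML*, 2015.

[Yuan and Lin, 2006] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, 68(1), 2006.
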